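# Spurious Helmholtzian eigenmaps: Sharp kernel conditions & a two-particle limit

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph Helmholtzian of Chen, Wu, Meilă and Kevrekidis weights each triangle of a point cloud by a product of three kernel values. We ask how far its pointwise consistency extends to the spectrum and to other kernels. For a kernel with tail $r^{-p}$, on the complete complex over a manifold of dimension $d\ge2$, we prove that the Helmholtzian is spectrally consistent **if and only if**
$$\tfrac23(d+2)<p\le d+2 .$$
For every faster power decay, the limit has a second summand, which is a two-particle operator on pairs of points. On the circle it is the Calogero–Sutherland Hamiltonian. Exponential decay does not restore consistency. We construct a smooth monotone kernel, lying between two Gaussians, that is inconsistent on every manifold at every fixed Vietoris–Rips radius $\delta$. For this kernel, at most $O(\delta^{-d})$ eigenvalues can be accurate, however small the bandwidth and however large the sample.

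## 1 Motivation

Chen, Wu, Meilă and Kevrekidis [CWMK] estimate the Hodge Laplacian $\Delta_1$ of a manifold by a weighted 1-Laplacian $\mathcal L_1$ built from samples. They assume a $C^3$ kernel with exponential decay. They derive pointwise limits for the up and down parts of $\mathcal L_1$, and a spectral limit for the down part. Their applications also use the eigenvectors of the up part, whose convergence they leave open.

Experience with graph Laplacians suggests that this gap can be closed for any monotone kernel with a finite second moment [GTS]. We show that this expectation is false, in three ways.

(i) For power-law kernels, a finite second moment means $p>d+2$. This is exactly the range in which $\mathcal L_1$ acquires a second limiting spectrum, which we identify.

(ii) Some kernels with infinite second moment are spectrally consistent. We determine the exact range of exponents.

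(iii) The decay assumption of [CWMK] does not imply spectral consistency, even for monotone kernels.

The cause is the normalization by edge weights. A long edge has a tiny weight, but the weight cancels from the Rayleigh quotient of a flow supported on long edges. If the heaviest triangles on such an edge have their third vertex near an endpoint, the two endpoints diffuse like two particles. They do so at the rate $\varepsilon^2$ of the true spectrum.

Sections 2 and 3 set up the problem, and Section 4 states the results. Section 5 discusses earlier work, and Section 6 solves the circle. Complete proofs are in the Supplement, whose statements and equations carry the prefix S.

## 2 Background: Hodge theory

**The graph Helmholtzian.** Form the Vietoris–Rips 2-complex of a sample at radius $\delta\in(0,\infty]$, with boundary matrices $B_1,B_2$. Write the kernel $\kappa$ of [CWMK] as $k(r)=\kappa(r^2)$, and put $k_\varepsilon(x,y)=k(|x-y|/\varepsilon)$. The weights are
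$$W_2(x,y,z)=k_\varepsilon(x,y)k_\varepsilon(y,z)k_\varepsilon(z,x),\quad W_1(x,y)=\sum_zW_2(x,y,z),\quad W_0(x)=\sum_yW_1(x,y),$$
with sums over simplices of the complex. Simplices of weight zero are discarded. For constants $a,b>0$,
$$\mathcal L_1=a\mathcal L_1^{\rm down}+b\mathcal L_1^{\rm up},\qquad \mathcal L_1^{\rm down}=B_1^\top W_0^{-1}B_1W_1,\qquad \mathcal L_1^{\rm up}=W_1^{-1}B_2W_2B_2^\top .$$
These operators are self-adjoint for the $W_1$ inner product. The eigenvalues of $\mathcal L_1$ lie in $[0,\max(2a,3b)]$ [HJ].

**Splitting of the spectrum.** Eigenvalues are listed in increasing order, with multiplicity, starting from $j=1$. Let $\mu_{j,n}$ be those of $\mathcal L_0=W_0^{-1}B_1W_1B_1^\top$. Let $\nu_{j,n}$ be those of $\mathcal L_1^{\rm up}$ on the divergence-free flows $\ker\mathcal L_1^{\rm down}$. The spectrum of $\mathcal L_1$ consists of the nonzero $a\mu_{j,n}$ and all the $b\nu_{j,n}$.

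On the manifold, let $\mu_j$ be the eigenvalues of $\Delta_0$, and let $\nu_j$ be those of $\mathsf d^*\mathsf d$ on coclosed 1-forms. The first $\beta_1$ of the $\nu_j$ vanish, where $\beta_1$ is the first Betti number. Weyl's law gives $\lambda_j(\Delta_1)\asymp j^{2/d}$ for large $j$.

## 3 Problem formulation

**Assumption 1.** The points $x_1,\dots,x_n$ are i.i.d. uniform on a smooth, closed, connected $d$-dimensional submanifold $M$ of a Euclidean space. The bandwidth $\varepsilon=\varepsilon_n$ satisfies $\varepsilon\to0$ and $n\varepsilon^d/\log n\to\infty$.

**Definition 1.** The Helmholtzian is *spectrally consistent* if there are $c',c''\in(0,\infty)$ such that, almost surely, $\varepsilon^{-2}\mu_{j,n}\to c'\mu_j$ and $\varepsilon^{-2}\nu_{j,n}\to c''\nu_j$ for every $j$.

In that case, the choice $a=1/c'$, $b=1/c''$ gives $\varepsilon^{-2}\lambda_j(\mathcal L_1)\to\lambda_j(\Delta_1)$.

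**The radius $\delta$.** We study the regime in which the kernel localizes the operator. The expansions in [CWMK], including the value $a/b=1/4$, integrate the third vertex over all of $M$, which corresponds to $\delta=\infty$. Theorem 2 uses this complete complex, and Theorem 3 allows every $\delta\ge C\varepsilon$. The rule $\delta=O(\varepsilon^{3/2})$, also proposed in [CWMK], makes the kernel asymptotically constant on the complex. We do not treat that regime.

**Constants.** Regard $k$ as a radial function on $\mathbb R^d$, and let $h=k\cdot(k*k)$. Put
$$m_0=\int k,\qquad m_2=\int u_1^2k,\qquad c_0=\int h,\qquad c_1=\frac12\int u_1^2h,$$
$$c_2=\frac1{24}\iint(u_1v_2-u_2v_1)^2\,k(u)k(v)k(u-v)\,du\,dv,$$
with $c_2=0$ if $d=1$.

**The two-particle operator.** Let $\Omega=\{(x,y)\in M^2:x\ne y\}$. Let $\mathcal G$ be the space of antisymmetric functions in $L^2(\Omega,|x-y|^{-2p}dx\,dy)$. On $\mathcal G$ define
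$$H_pg=-|x-y|^{2p}\operatorname{div}\big(|x-y|^{-2p}\nabla g\big),$$
as the Friedrichs extension from compactly supported smooth functions. The gradient and divergence are those of $M\times M$.

## 4 Consistency and inconsistency results

**Power-law kernels.**

**Assumption 2.** The kernel $k$ is continuous and positive on $[0,\infty)$, and $r^pk(r)\to1$ as $r\to\infty$, for some $p>0$.

**Theorem 2.** *Let Assumptions 1–2 hold, with $d\ge2$ and $\delta=\infty$. The Helmholtzian is spectrally consistent if and only if $\frac23(d+2)<p\le d+2$. More precisely, the following hold almost surely.*

*(a) If $\frac23(d+2)<p\le d+2$, then $\varepsilon^{-2}\mu_{j,n}\to\frac{c_1}{c_0}\mu_j$ and $\varepsilon^{-2}\nu_{j,n}\to\frac{c_2}{c_1}\nu_j$.*

*(b) If $p>d+2$, then $\varepsilon^{-2}\mu_{j,n}\to\frac{c_1}{c_0}\mu_j$, while $\varepsilon^{-2}\nu_{j,n}$ converges to the $j$-th eigenvalue $\Lambda_j$ of*
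$$\frac{c_2}{c_1}\,\mathsf d^*\mathsf d\big|_{\rm coclosed}\ \oplus\ \frac{m_2}{4m_0}\,H_p .$$
*If $\Lambda_j$ is not an eigenvalue of the first summand, the $j$-th unit eigenvector has squared norm at most $C\Lambda_jt^2+o(1)$ on edges shorter than $t$, for each fixed $t>0$. Part (b) also holds for $d=1$.*

*(c) If $p\le\frac23(d+2)$, then $\varepsilon^{-2}\nu_{\beta_1+1,n}\to\infty$ or $\varepsilon^{-2}\mu_{2,n}\to\infty$.*

In case (a) the balanced ratio is $a/b=c_0c_2/c_1^2$. For a Gaussian, this formula gives the value $1/4$ of [CWMK].

In case (b), $H_p$ lives in dimension $2d$, so only $O(\sqrt j)$ of the first $j$ limiting eigenvalues come from $\Delta_1$. Both summands arise from $\mathcal L_1^{\rm up}$, so changing $a$ and $b$ cannot separate them.

**Sketch of proof.** On edges of length $O(\varepsilon)$, a flow of bounded energy is close to a gradient plus a coclosed 1-form. We control longer edges by filling them with fans of thin triangles. This leaves no mass at intermediate lengths. It also leaves no mass at lengths of order one if $p\le d+2$, where the endpoint needs a logarithmic gain. If $p>d+2$, mass survives on long edges, and its energy converges to the form of $H_p$. See Supplements A–D.

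**Exponentially decaying kernels and finite radius.**

**Assumption 3.** The kernel $k$ is positive and nonincreasing, with $m_2<\infty$. For some $L\ge1$, every interval $[T,LT]$ with $T\ge1$ contains a point $R$ with $k(R)\le L\,k(5R)$.

**Theorem 3.** *Let Assumptions 1 and 3 hold, with $d\ge1$. There is $C=C(M,k,a,b)$ such that, almost surely for all large $n$, the following holds. For every $\delta\in[C\varepsilon,\infty]$, with $\bar\delta=\min(\delta,1)$, and every eigenvalue index $j\ge C\bar\delta^{-d}$,*
$$\varepsilon^{-2}\lambda_j(\mathcal L_1)\le C\,j^{1/d}/\bar\delta .$$

The true eigenvalues have order $j^{2/d}$. So all but the first $O(\bar\delta^{-d})$ estimates are too small by at least a factor of two. The proof, in Supplement E, uses antisymmetric bump functions on edges of length comparable to $\bar\delta$.

**Corollary 4.** *There is a nonincreasing $C^\infty$ kernel with $e^{-100u}\le\kappa(u)\le e^{-u/100}$ whose Helmholtzian is spectrally inconsistent for every $M$, every fixed $\delta\in(0,\infty]$, and every bandwidth sequence allowed by Assumption 1.*

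**Proof.** Choose a smooth nondecreasing $V$ such that $V(r)=r^2$ on $[0,\frac12]$, $V=1$ on $[1,5]$, and $V(10r)=100V(r)$ for $r\ge1$. Then $r^2/100\le V(r)\le100r^2$. The kernel $k=e^{-V}$ satisfies Assumption 3 with $L=10$, by taking $R$ to be a power of ten. For large fixed $j$, Theorem 3 contradicts $\varepsilon^{-2}\lambda_j(\mathcal L_1)\to\lambda_j(\Delta_1)$. ∎

## 5 Related works and discussion

**Consistency of Hodge Laplacians.** García Trillos and Slepčev [GTS] prove spectral convergence of graph Laplacians on Euclidean domains for monotone kernels with a finite second moment. In higher degree, Lerch, Wahl and Zamolodtchikov [LWZ] prove convergence of Dirichlet forms on the complete complex with heat kernel weights. Lee and Maggs [LM] obtain eigenvalue upper bounds and convergence of harmonic 1-forms for compactly supported kernels. Berry and Giannakis [BG] and Lê [Lê] prove spectral convergence for estimators that are not simplicial.

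Theorem 2(a) gives two-sided convergence of the simplicial spectrum for a class of kernels these works do not cover. Theorem 2(b) shows that convergence of Dirichlet forms can coexist with a mostly spurious spectrum, since every smooth field has the correct limiting norm and energy there (Lemma S5). To our knowledge, the range of exponents and the two-particle limit are new.

**Origins of the tools.** Non-local cochain complexes, including fractional ones, are studied in [BSSS, HK]. Our cell partition follows [CGT], and Lemma S4 is a version of the compactness and lower bounds in [BBM, P, BIK]. The smoothing of cochains uses the formula for Whitney forms [D]. Lemma S2 combines ideas from the segment inequality [CC] and the sewing lemma [G]. The concentration of the third vertex near an endpoint is the single big jump principle for heavy tails [FKZ]. The spectrum in Section 6 is Sutherland's [S].

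**Scope.** We give no convergence rates. The Gaussian kernel does not satisfy Assumption 3, and we make no negative claim about it. Theorem 3 does not exclude convergence of each fixed eigenvalue when $\delta\to0$.

## 6 An exactly solvable example

**Proposition 5.** *On the unit circle, $H_p$ has the eigenvalues $m^2+l^2+p(m-l)$, one for each pair of integers $m>l$.*

The proof is in Supplement F. Take $\kappa(u)=(1+u)^{-2}$, so that $p=4$ and $m_0=m_2=\pi/2$. Plancherel's formula with $\hat k(s)=\frac\pi2(1+|s|)e^{-|s|}$ gives $c_1/c_0=2/13$. With $a=\frac14$, $b=1$ and $\delta=\infty$, the eigenvalues of $26\,\varepsilon^{-2}\mathcal L_1$ therefore converge to
$$0,1,1,4,4,9,9,16,16,25,25,\mathbf{32.5},\mathbf{32.5},36,36,49,49,\mathbf{58.5},\mathbf{58.5},64,64,\mathbf{65},\dots$$
The squares are the spectrum of $\Delta_1$, and the bold values are spurious.

## 7 Conclusion

Spectral consistency of the graph Helmholtzian is not monotone in the decay of the kernel. It holds in a bounded window of heavy power tails and fails for every lighter power tail. It can also fail under two-sided Gaussian bounds. A spectral version of the theorems of [CWMK] therefore needs either a shrinking radius or a condition on the shape of the kernel's tail.

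---

# Supplementary Material

Write $\rho$ for geodesic distance, which is comparable to $|x-y|$, and $B(x,t)$ for geodesic balls. Integrals over $M$ use Riemannian volume, and 1-forms are identified with vector fields. Constants may depend on $M$, $k$ and fixed test functions, but never on $n$. Supplements A–D use Assumption 2 and $\delta=\infty$.

## A Reduction to cochains on the manifold

**Lemma S1.** *Under Assumption 1, almost surely for large $n$, $M$ has a partition into cells $V_i\subset B(x_i,o(\varepsilon))$ of volume $(1+o(1))\operatorname{vol}(M)/n$, uniformly in $i$.*

**Proof.** Choose $\eta=o(\varepsilon)$ with $n\eta^d/\log n\to\infty$. The Voronoi regions of a maximal $\eta$-separated set have diameter at most $2\eta$ and volume at least $c\eta^d$. By Chernoff's bound and Borel–Cantelli, each contains $1+o(1)$ times its expected number of sample points. Divide each region equally among its points. ∎

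We fix such a sample, and the rest of the argument is deterministic. Define
$$w_2=\varepsilon^{-2d}k_\varepsilon(x,y)k_\varepsilon(y,z)k_\varepsilon(z,x),\qquad w_1=\int w_2\,dz,\qquad w_0=\int w_1\,dy .$$
An $i$-cochain is an alternating $L^2$ function on $M^{i+1}$, with norm
$$\|F\|_i^2=\frac{\varepsilon^{-2i}}{(i+1)!}\int F^2w_i .$$
The coboundaries are $\mathsf D\varphi(x,y)=\varphi(y)-\varphi(x)$ and $\mathsf Df(x,y,z)=f(x,y)+f(y,z)+f(z,x)$.

Identify sample cochains with cochains that are constant on products of cells. Since $\log k$ is uniformly continuous, each $w_i$ varies by a factor $1+o(1)$ on such a product. Moving a point by at most $\varepsilon$ changes the weights by a bounded factor. Hence repeated cells contribute a fraction $O(1/(n\varepsilon^d))$ of $w_1$ and $w_0$. It follows that $\|\cdot\|_i^2$ equals the squared $W_i$-norm times $(1+o(1))\varepsilon^{-2i-2d}(\operatorname{vol}(M)/n)^3$.

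Let $\Pi$ average over cells in each variable. It commutes with $\mathsf D$ and has norm at most $1+o(1)$. So, up to factors $1+o(1)$, the numbers $\varepsilon^{-2}\mu_{j,n}$ and $\varepsilon^{-2}\nu_{j,n}$ are the min–max values of
$$\frac{\|\mathsf D\varphi\|_1^2}{\|\varphi\|_0^2}\qquad\text{and}\qquad\frac{\|\mathsf Df\|_2^2}{\inf_\varphi\|f-\mathsf D\varphi\|_1^2}\tag{S1}$$
over sample cochains, with $f$ taken modulo gradients. The infimum may range over all $\varphi\in L^2(M)$, because $f-\mathsf D\Pi\varphi=\Pi(f-\mathsf D\varphi)$.

We record two estimates. Let $G=(1+\rho/\varepsilon)^{-q}$ with $q>2d/3$. The inequality $3rst\le(rs)^{3/2}+(st)^{3/2}+(tr)^{3/2}$ gives
$$\sup_x\ \varepsilon^{-2d}\iint G(x,y)G(y,z)G(z,x)\,dy\,dz\le C_q .\tag{S2}$$
Applying this with a slightly smaller $q$ shows that triangles of diameter greater than $A\varepsilon$ contribute an amount tending to zero as $A\to\infty$, uniformly in $\varepsilon$.

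Next, if $2p>d$, then uniformly in $x$ and in bounded $u$,
$$\varepsilon^dw_1(x,\exp_x\varepsilon u)\to h(u).\tag{S3}$$
Indeed, third vertices beyond distance $A\varepsilon$ contribute $O(A^{d-2p})$, and normal coordinates handle the rest.

## B Control of long edges

In Supplements B and C we assume
$$\gamma:=3p-2d-2>0\qquad\text{and}\qquad 2p>d+2 .\tag{S4}$$
For $d\ge2$, the first condition implies the second.

Put $\theta=p-d$ if $p>d$. Otherwise fix any $\theta\in(0,\min(\gamma,2))$. Then $\sigma:=\gamma-\theta>0$, and $\theta<2$ whenever $p<d+2$.

Let $R=1+\rho(x,y)/\varepsilon$. Split the integral defining $w_1$ according to which endpoint is nearer to $z$. This gives
$$w_1\le C\varepsilon^{-d}R^{-p}\int_0^\infty(1+t)^{-p}(R+t)^{-p}t^{d-1}dt\le C\varepsilon^{-d}R^{-d-2-\sigma}.\tag{S5}$$

Write $\|f\|_{1,S}$ for the norm restricted to edges satisfying a condition $S$. Define
$$N_f(r)=r^{-d-2}\iint_{\rho\le r}f^2,\qquad E_s=\varepsilon^{-4}\iiint_{\rho(y,z)\le s}\Big(\frac{\varepsilon+\rho(y,z)}s\Big)^p(\mathsf Df)^2w_2 .$$
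For $r\ge\varepsilon$, estimates (S3) and (S5) give
$$N_f(\varepsilon)\le C\|f\|_1^2,\qquad \|f\|^2_{1,\,r/L<\rho\le r}\le C_L(r/\varepsilon)^{-\sigma}N_f(r).\tag{S6}$$
Summing a geometric series also gives $\sum_{i\ge0}E_{2^i\varepsilon}\le C\|\mathsf Df\|_2^2$, and $E_s\le C\|\mathsf Df\|_2^2$ for all $s\ge\varepsilon$.

Let $[x,y]_t$ be the point at fraction $t$ along the minimizing geodesic, which is unique for almost every pair. The Bishop–Gromov Jacobian comparison gives, for $F\ge0$ and $0<t\le1$,
$$\int_{B(x,r)}F([x,y]_t)\,dy\le Ct^{-d}\int_{B(x,tr)}F,\qquad\text{hence}\qquad\iint_{\rho\le r}F([x,y]_t)\le Cr^d\int F.\tag{S7}$$

**Lemma S2 (fan inequality).** *For $\varepsilon\le s\le\min(r,\operatorname{diam}M)$, with constants independent of $r$ and $s$,*
$$N_f(r)\le C_*N_f(s)+C\varepsilon^2(r/\varepsilon)^{2p-d}(s/\varepsilon)^{p-d-2}E_s .$$

**Proof.** Let $q=\lceil3r/s\rceil\le4r/s$. Given $\rho(x,y)\le r$, put $z_0=x$ and $z_q=y$. For $0<i<q$, choose $z_i$ independently and uniformly in $B([x,y]_{i/q},s/3)$. Then $\rho(z_i,z_{i+1})\le s$, and
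$$f(x,y)=\sum_{i=0}^{q-1}f(z_i,z_{i+1})-\sum_{i=1}^{q-1}\mathsf Df(x,z_i,z_{i+1}).$$
We square, apply Cauchy–Schwarz, average over the $z_i$, and integrate against $r^{-d}1_{\rho\le r}\,dx\,dy$.

By (S7), each point $[x,y]_{i/q}$ has bounded density under this measure. Hence $(z_i,z_{i+1})$ has density at most $Cs^{-d}1_{\rho\le s}$. The square of each edge term therefore integrates to at most $Cs^2N_f(s)$.

For a triangle term put $t=(i+1)/q$, so that $tr\ge s/2$. By (S7), $(x,z_i,z_{i+1})$ has density at most $C(tr)^{-d}s^{-d}$. Both sides at $x$ have length at most $3tr$. On this set,
$$\Big(\frac{\varepsilon+\rho(z_i,z_{i+1})}s\Big)^pw_2\ge c\,\varepsilon^{-2d}(tr/\varepsilon)^{-2p}(s/\varepsilon)^{-p}.$$
So the square of each triangle term integrates to at most $C\varepsilon^4(tr/\varepsilon)^{2p-d}(s/\varepsilon)^{p-d}E_s$. Since $2p>d$, we may replace $t$ by $1$. Multiplying by $Cq^2$ and dividing by $r^2$ proves the claim. ∎

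For gradients, $E_s=0$. Let $\bar\varphi$ be the mean of $\varphi$. Taking $s=\varepsilon$ and using (S6) gives
$$\|\varphi-\bar\varphi\|_{L^2}\le C\|\mathsf D\varphi\|_1,\qquad\|\mathsf D\varphi\|^2_{1,\,\rho>A\varepsilon}\le CA^{-\sigma}\|\mathsf D\varphi\|_1^2 .\tag{S8}$$

**Lemma S3.** *Let $f=f_\varepsilon$ satisfy $N_f(\varepsilon)+\|\mathsf Df\|_2^2\le B$. Then $\|f\|_1$ is bounded, and:*

*(a) If $p\le d+2$, then $\lim_{A\to\infty}\limsup_{\varepsilon\to0}\|f\|_{1,\,\rho>A\varepsilon}=0$.*

*(b) If $p\ge d+2$ and $A\ge1$, then $\|f\|^2_{1,\,A\varepsilon<\rho\le t}\le CA^{-\sigma}N_f(\varepsilon)+Ct^2\|\mathsf Df\|_2^2$.*

**Proof.** *Case $p\ge d+2$.* Here $\sigma=2p-d-2$, and Lemma S2 reads
$$(r/\varepsilon)^{-\sigma}N_f(r)\le C_*(r/\varepsilon)^{-\sigma}N_f(s)+Cr^2(s/\varepsilon)^{p-d-2}E_s .\tag{S9}$$
Take $s=\varepsilon$ and sum over dyadic $r$, using (S6). This proves (b).

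*Case $p=d+2$.* Fix an integer $J$. Some $s=2^i\varepsilon$ with $i\le J$ has $E_s\le CB/J$, and Lemma S2 gives $N_f(s)\le C_JB$. Summing (S9) with this $s$ yields, for $A\ge2^J$,
$$\|f\|^2_{1,\,\rho>A\varepsilon}\le C_JBA^{-\sigma}+CB/J .$$
Let $A\to\infty$, and then $J\to\infty$.

*Case $p<d+2$.* Choose $L\ge2$ with $C_*\le L^{\sigma/2}$, and put $r_i=L^i\varepsilon$. Lemma S2 gives
$$N_f(r_i)\le L^{\sigma/2}N_f(r_{i-1})+CB\varepsilon^2L^{i\gamma}.$$
Since $\sigma/2<\gamma$, iteration gives $N_f(r_i)\le CB(L^{i\sigma/2}+\varepsilon^2L^{i\gamma})$. By (S6), summing over $r_{i-1}\le\operatorname{diam}M$ yields
$$\|f\|^2_{1,\,\rho>A\varepsilon}\le CB\,(A^{-\sigma/2}+\varepsilon^{2-\theta}).$$
This proves (a), because $\theta<2$. In every case, taking $A=1$ shows that $\|f\|_1$ is bounded. ∎

## C Smooth fields and compactness

### C.1 A scalar lemma

A *test profile* is a nonnegative, radial, compactly supported Lipschitz function $\ell$ that is positive on the closed unit ball. Put $\ell_\varepsilon(x,y)=\ell(|x-y|/\varepsilon)$ and $m(\ell)=\int u_1^2\ell$.

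We discretize a vector field by the trapezoid rule, as in [CWMK]:
$$\mathsf T\omega(x,y)=\tfrac12\langle\omega(x)+\omega(y),y-x\rangle .$$
Let $\omega$ be smooth and $y=\exp_x\varepsilon u$. The second fundamental form is normal to $M$, so
$$\mathsf T\omega(x,y)=\varepsilon\langle\omega,u\rangle+\tfrac12\varepsilon^2\langle\nabla_u\omega,u\rangle+O(\varepsilon^3).$$
Also $|x-y|/\varepsilon=|u|+O(\varepsilon^2)$ and $dy=\varepsilon^d(1+O(\varepsilon^2))du$. Antisymmetry in $(x,y)$ and cancellation of the odd term give
$$\varepsilon^{-d-2}\iint\mathsf D\varphi\;\mathsf T\omega\;\ell_\varepsilon=-m(\ell)\int\varphi\operatorname{div}\omega+O(\varepsilon\|\varphi\|_{L^1}).\tag{S10}$$

Fix mollifiers $\chi_z(x)\ge0$, smooth in $x$ and supported in $\rho(x,z)\le\varepsilon$, such that
$$\int\chi_z(x)\,dz=1,\qquad \chi_z+\varepsilon|\mathsf d\chi_z|\le C\varepsilon^{-d}.$$
A normalized radial bump has these properties. Note that $\int\mathsf d\chi_z\,dz=0$.

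**Lemma S4.** *Let $g_\varepsilon$ be antisymmetric and bounded in $L^2_{\rm loc}(\Omega)$. Suppose that for each nonnegative $\psi\in C_c(\Omega)$,*
$$G_\varepsilon(\psi)=\varepsilon^{-d-2}\iiint\big(g_\varepsilon(x,z)-g_\varepsilon(x,y)\big)^2\ell_\varepsilon(y,z)\,\psi(x,y)$$
*is bounded. Then $(g_\varepsilon)$ is precompact in $L^2_{\rm loc}$. Along a convergent subsequence, the limit $g$ lies in $H^1_{\rm loc}$ and*
$$m(\ell)\iint|\nabla_yg|^2\psi\le\liminf G_\varepsilon(\psi).$$
*The same holds for functions on $M$, with the variable $x$ deleted and $\psi=1$.*

**Proof.** The mollification $\Phi\varphi=\int\varphi(z)\chi_z\,dz$ satisfies
$$|\Phi\varphi-\varphi|^2(y)+\varepsilon^2|\nabla\Phi\varphi|^2(y)\le C\varepsilon^{-d}\int_{B(y,\varepsilon)}(\varphi(z)-\varphi(y))^2dz .$$
By antisymmetry, $G_\varepsilon$ controls increments in both variables. Mollifying in both therefore changes $g_\varepsilon$ by $O(\varepsilon)$ in $L^2_{\rm loc}$ and produces a sequence bounded in $H^1_{\rm loc}$. Rellich's theorem gives compactness.

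Let $\Xi(x,y)\in T_yM$ be smooth, with compact support in $\{\psi>0\}$. Use $s^2\psi\ge2st-t^2/\psi$, with $s$ the increment of $g_\varepsilon$ and $t=\mathsf T\Xi(x,\cdot)(y,z)$. By (S10),
$$\liminf G_\varepsilon(\psi)\ge m(\ell)\iint\big(2\langle\nabla_yg,\Xi\rangle-|\Xi|^2/\psi\big).$$
Take the supremum over $\Xi$. ∎

### C.2 The limiting form

Let $\mathcal H$ consist of pairs $\xi=(\omega,g)$, with $\omega$ a coclosed $L^2$ 1-form and $g\in\mathcal G$. **If $p\le d+2$, the component $g$ and all terms involving it are omitted.** Put
$$\|\xi\|^2=c_1\|\omega\|_{L^2}^2+\iint g^2|x-y|^{-2p},\qquad Q(\xi)=c_2\|\mathsf d\omega\|_{L^2}^2+\frac{m_2}{4m_0}\iint|\nabla g|^2|x-y|^{-2p}.$$
The form domain consists of pairs with $\omega\in H^1$ and $g$ in the form domain of $H_p$. If $c_2=\infty$, we use $\infty\cdot0=0$.

Call $\xi$ *smooth* if $\omega$ is smooth and $g\in C_c^\infty(\Omega)$. For such $\xi$, define
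$$J\xi=\mathsf T\omega+\tau g,\qquad\tau^{-2}=m_0\,\varepsilon^{2p-d-2}.$$

**Lemma S5.** *For smooth $\xi\in\mathcal H$:*

*(a) $\|J\xi\|_1\to\|\xi\|$ and $\|\Pi J\xi-J\xi\|_1\to0$.*

*(b) $\langle J\xi,\mathsf D\varphi\rangle_1=o(\|\mathsf D\varphi\|_1)$, uniformly in $\varphi$.*

*(c) If $p>\frac23(d+2)$, then $c_2<\infty$ and $\|\mathsf DJ\xi\|_2^2\to Q(\xi)$.*

**Proof.** (a) We have $|\mathsf T\omega|\le C\rho$. By (S3), (S5) and dominated convergence,
$$\|\mathsf T\omega\|^2_{1,\,\rho>A\varepsilon}\to\tfrac12\|\omega\|_{L^2}^2\int_{|u|>A}u_1^2h\qquad(A\ge0).\tag{S11}$$
For $p>d+2$, only third vertices near an endpoint contribute to the leading order of $w_1$ on a long edge. Thus, uniformly on compact subsets of $\Omega$,
$$\varepsilon^{d-2p}w_1(x,y)\to2m_0|x-y|^{-2p}.\tag{S12}$$
This gives the limiting norm of $\tau g$. The cross term vanishes by (S11). Finally, $\Pi$ changes the Lipschitz functions $\mathsf T\omega$ and $g$ by $o(\varepsilon)$ uniformly, which proves the second claim.

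(b) The term $\tau g$ is handled by (S8). For $\mathsf T\omega$, replace $w_1$ by $\varepsilon^{-d}\ell_\varepsilon$, for a test profile $\ell\le h$. The error is at most
$$\|(1-\varepsilon^{-d}\ell_\varepsilon/w_1)\mathsf T\omega\|_1\,\|\mathsf D\varphi\|_1 .$$
The limit of the first factor tends to zero as $\ell\uparrow h$. The remaining term is $O(\varepsilon\|\mathsf D\varphi\|_1)$, by (S10) applied to $\varphi-\bar\varphi$, by (S8), and because $\operatorname{div}\omega=0$.

(c) Direct expansion gives
$$2\,\mathsf{DT}\omega(x,y,z)=\langle\omega(y)-\omega(x),z-x\rangle-\langle\omega(z)-\omega(x),y-x\rangle .$$
So $|\mathsf{DT}\omega|$ is at most $C$ times the product of any two side lengths. Hence it is at most $C(\rho_1\rho_2\rho_3)^{2/3}$, where the $\rho_i$ are the three side lengths. For bounded $u,v$,
$$\mathsf{DT}\omega(x,\exp_x\varepsilon u,\exp_x\varepsilon v)=\tfrac12\varepsilon^2\,\mathsf d\omega(u,v)+O(\varepsilon^3).\tag{S13}$$
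Estimate (S2) with $q=p-\frac43>\frac{2d}3$ controls the large triangles, and its Euclidean version gives $c_2<\infty$. Rotation invariance then gives $\|\mathsf{DT}\omega\|_2^2\to c_2\|\mathsf d\omega\|_{L^2}^2$.

If $\mathsf Dg\ne0$ on a triangle, its two longest sides are bounded below. Label the shortest side $yz$, which costs a factor $3$. Then $|\mathsf Dg|\le C\rho(y,z)$, and
$$\|\tau\mathsf Dg\|_2^2=\frac{\varepsilon^{-d-2}}{2m_0}\iiint_{yz\text{ shortest}}(\mathsf Dg)^2\,\big[\varepsilon^{-2p}k_\varepsilon(x,y)k_\varepsilon(x,z)\big]\,k_\varepsilon(y,z).$$
The bracket is bounded wherever $\mathsf Dg\neq0$. Substitute $z=\exp_y\varepsilon v$. Since $m_2<\infty$, dominated convergence gives the limit $\frac{m_2}{2m_0}\iint|\nabla_yg|^2|x-y|^{-2p}$. By antisymmetry, this is $Q(0,g)$. The cross term vanishes, because the energy of $\mathsf T\omega$ concentrates on small triangles, where $\mathsf Dg=0$. ∎

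Applying Lemma S3(b) to $\tau g$ and letting $\varepsilon\to0$ gives
$$\iint_{\rho\le t}g^2|x-y|^{-2p}\le Ct^2Q(0,g).\tag{S14}$$
This extends by closure to the form domain. Together with Rellich's theorem, it shows that $H_p$ has compact resolvent.

### C.3 Compactness and the lower bound

Write $f_\varepsilon\to\xi$ if $\limsup_\varepsilon\|f_\varepsilon-J\xi'\|_1$ tends to zero as smooth $\xi'\to\xi$ in $\mathcal H$. By Lemma S5(a), this convergence is linear and preserves inner products. For $p>d+2$, it implies $f_\varepsilon/\tau\to g$ in $L^2_{\rm loc}(\Omega)$.

**Proposition S6.** *(a) If $\|f_\varepsilon\|_1+\|\mathsf Df_\varepsilon\|_2$ is bounded, then along a subsequence there are $\varphi_\varepsilon$ with $f_\varepsilon-\mathsf D\varphi_\varepsilon\to\xi$, for some $\xi$ in the form domain.*

*(b) If $f_\varepsilon\to\xi$ and $\xi$ is in the form domain, then $Q(\xi)\le\liminf\|\mathsf Df_\varepsilon\|_2^2$.*

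**Proof.** We drop the subscript on $f$.

*Step 1: short edges.* Define
$$\bar f(x,y)=\iint f(z,z')\chi_z(x)\chi_{z'}(y),\qquad\alpha=\iint f(z,z')\,\chi_z\,\mathsf d\chi_{z'},\qquad\varphi_0(x)=\int f(z,x)\chi_z(x)\,dz .$$
Using $\int\chi_z\,dz=1$ and $\int\mathsf d\chi_z\,dz=0$, one obtains the identities
$$(f-\bar f-\mathsf D\varphi_0)(x,y)=\iint\big[\mathsf Df(x,y,z')+\mathsf Df(x,z',z)\big]\chi_z(x)\chi_{z'}(y),$$
$$\alpha(y)-\mathsf d_y\bar f(x,y)=\iiint\mathsf Df(z,z'',z')\,\chi_z(x)\chi_{z''}(y)\,\mathsf d\chi_{z'}(y),$$
$$\mathsf d\alpha=\iiint\mathsf Df(z'',z,z')\,\chi_{z''}\,\mathsf d\chi_z\wedge\mathsf d\chi_{z'} .$$
Cauchy–Schwarz gives $\|\alpha\|_{L^2}\le C\|f\|_1$ and $\|\mathsf d\alpha\|_{L^2}\le C\|\mathsf Df\|_2$.

Let $\mathsf I\alpha(x,y)$ be the integral of $\alpha$ along the minimizing geodesic. Integrate the second identity along that geodesic, using $\bar f(x,x)=0$, and combine it with the first. Cauchy–Schwarz gives, for fixed $A\ge1$,
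$$N_{f-\mathsf D\varphi_0-\mathsf I\alpha}(A\varepsilon)\le C_A\,\varepsilon^{-2d-2}\iiint_{\operatorname{diam}\le C_A\varepsilon}(\mathsf Df)^2\le C_A\,\varepsilon^2\|\mathsf Df\|_2^2 .$$

Take the Hodge decomposition $\alpha=\mathsf d\varphi_1+\omega_\varepsilon$, with $\omega_\varepsilon$ coclosed. The elliptic estimate for $\mathsf d+\mathsf d^*$ bounds $\omega_\varepsilon$ in $H^1$. Along a subsequence, it converges in $L^2$ to a coclosed $\omega\in H^1$. Put $f'=f-\mathsf D(\varphi_0+\varphi_1)$.

By (S7), $N_{\mathsf I\beta}(A\varepsilon)\le C\|\beta\|_{L^2}^2$ for any 1-form $\beta$. For smooth $\omega'$ we have $\mathsf I\omega'-\mathsf T\omega'=O(\rho^2)$. Consequently,
$$\limsup\|f'-\mathsf T\omega'\|_{1,\,\rho\le A\varepsilon}\le C_A\|\omega-\omega'\|_{L^2}.\tag{S15}$$
In particular, $N_{f'}(\varepsilon)$ is bounded, so Lemma S3 applies to $f'$.

*Step 2: long edges, for $p>d+2$.* Put $g_\varepsilon=f'/\tau$. It is bounded in $L^2_{\rm loc}(\Omega)$ by (S12). Take a test profile $\ell\le k$, and $\psi\in C_c(\Omega)$ with $0\le\psi\le|x-y|^{-2p}$. Let $\|\cdot\|_\ell$ denote the norm $\|\cdot\|_2$ with $k$ replaced by $\ell$.

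Triangles with three short sides are disjoint from triangles with one short side and two long sides. The short side has three possible positions. Hence
$$\|\mathsf Df\|_2^2\ge\|\mathsf Df\|_\ell^2+\frac{1-o(1)}{2m_0}\,\varepsilon^{-d-2}\iiint(\mathsf Dg_\varepsilon)^2\ell_\varepsilon(y,z)\psi(x,y).\tag{S16}$$
In $\mathsf Dg_\varepsilon=g_\varepsilon(x,y)-g_\varepsilon(x,z)+g_\varepsilon(y,z)$, the last term is negligible, because
$$\varepsilon^{-d-2}\iint g_\varepsilon^2\,\ell_\varepsilon\le C\tau^{-2}\|f'\|_1^2\to0 .$$
So Lemma S4 applies, and along a subsequence $g_\varepsilon\to g$ in $L^2_{\rm loc}$. Letting $\psi\uparrow|x-y|^{-2p}$ and $\ell\uparrow k$ shows that $g$ has finite weighted energy.

Lemma S3(b), with $A=t'/\varepsilon$ and then $t'\downarrow0$, gives $\iint_{\rho\le t}g^2|x-y|^{-2p}\le Ct^2$. Cut $g$ off at distance $t$ from the diagonal. The resulting compactly supported $H^1$ functions have bounded energy and converge to $g$ in $\mathcal G$. Thus $g$ lies in the form domain of $H_p$.

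*Step 3: convergence.* Suppose $p>d+2$. Split the edges at lengths $A\varepsilon$ and $t$. For smooth $\xi'=(\omega',g')$, estimates (S15), (S11), (S12) and Lemma S3(b) give
$$\limsup\|f'-J\xi'\|_1\le C_A\|\omega-\omega'\|_{L^2}+o_A(1)(1+\|\omega'\|_{L^2})+Ct+\|g'1_{\rho\le t}\|_{\mathcal G}+\|g-g'\|_{\mathcal G},$$
where $o_A(1)\to0$ as $A\to\infty$. If $p\le d+2$, Lemma S3(a) gives the same bound without the last three terms. Let $\xi'\to(\omega,g)$, and then let $A\to\infty$ and $t\to0$. This proves (a).

*Step 4: the lower bound.* Let $f\to\xi$. We may assume that $\|\mathsf Df\|_2$ is bounded. Fix a smooth $\omega'$.

The map $v\mapsto u-v$ preserves $\ell(v)\ell(u-v)$ and reverses the sign of $\mathsf d\omega'(u,v)$. Since $\ell$ is Lipschitz, (S13) gives
$$\int\mathsf{DT}\omega'(x,y,z)\,\ell_\varepsilon(x,z)\ell_\varepsilon(y,z)\,dz=O(\varepsilon^{d+3}).$$
Hence, for every 1-cochain $e$,
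$$|\langle\mathsf De,\mathsf{DT}\omega'\rangle_\ell|\le C\varepsilon^{-d-1}\iint|e|\,\ell_\varepsilon\le C\|e\|_1 .$$
Apply this to $e=f-J\xi''$, with smooth $\xi''\to\xi$. Let $c_2(\ell)$ be $c_2$ with $k$ replaced by $\ell$. By (S13),
$$\langle\mathsf Df,\mathsf{DT}\omega'\rangle_\ell\to c_2(\ell)\langle\omega,\mathsf d^*\mathsf d\omega'\rangle .$$
It follows that
$$\liminf\|\mathsf Df\|_\ell^2\ge c_2(\ell)\big(2\langle\mathsf d\omega,\mathsf d\omega'\rangle-\|\mathsf d\omega'\|_{L^2}^2\big).$$
Let $\omega'\to\omega$ in $H^1$. If $p\le d+2$, use $\|\mathsf Df\|_2\ge\|\mathsf Df\|_\ell$. If $p>d+2$, use (S16), which also holds with $g_\varepsilon=f/\tau$, and bound its second term by Lemma S4. Finally let $\ell\uparrow k$ and $\psi\uparrow|x-y|^{-2p}$. This proves (b). ∎

## D Proof of Theorem 2

### D.1 The up Laplacian

Suppose $p>\frac23(d+2)$ and $d\ge2$, or $p>3$ and $d=1$. Then (S4) holds. Let $\Lambda_j$ be the eigenvalues of $Q$ on $\mathcal H$. These are the limits claimed in (a) and (b).

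*Upper bound.* Given $\eta>0$, choose a $j$-dimensional space of smooth $\xi$ on which $Q(\xi)\le(\Lambda_j+\eta)\|\xi\|^2$. By Lemma S5, uniformly on its unit sphere,
$$\|\mathsf D\Pi J\xi\|_2^2\le Q(\xi)+o(1),\qquad\inf_\varphi\|\Pi J\xi-\mathsf D\varphi\|_1\to1 .$$
So (S1) gives $\limsup\varepsilon^{-2}\nu_{j,n}\le\Lambda_j$.

*Lower bound.* Pass to a subsequence along which $\varepsilon^{-2}\nu_{i,n}\to\nu_i^*<\infty$ for $i\le j$. Let $f^1,\dots,f^j$ be corresponding divergence-free eigenvectors, scaled to be asymptotically orthonormal for $\|\cdot\|_1$. Proposition S6(a) gives a further subsequence with $f^i-\mathsf D\varphi^i\to\xi^i$.

The norms $\|\mathsf D\varphi^i\|_1$ are bounded, so Lemma S5(b) gives
$$1+o(1)=\|f^i-\mathsf D\varphi^i\|_1^2+\|\mathsf D\varphi^i\|_1^2 .$$
The first term on the right is at least $1-o(1)$, by Supplement A, because $f^i$ is divergence-free. Hence $\|\mathsf D\varphi^i\|_1\to0$. Thus $f^i\to\xi^i$, and the $\xi^i$ are orthonormal.

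Proposition S6(b) now yields
$$Q\Big(\sum t_i\xi^i\Big)\le\sum t_i^2\nu_i^* .$$
The min–max principle gives $\Lambda_j\le\nu_j^*$. This proves convergence of the eigenvalues.

*Eigenvectors.* The $\xi^i$ are orthonormal and satisfy $Q(\xi^i)\le\Lambda_i$. By induction, each $\xi^i$ is an eigenvector for $\Lambda_i$. If $\Lambda_j$ does not belong to the first summand, then $\xi^j=(0,g)$, and (S14) gives the bound on short edges. This applies to every subsequential limit, and hence to the whole sequence.

*Inconsistency for $p>d+2$.* Take a small ball in $\Omega$ that is disjoint from its mirror image. Antisymmetrizing its Dirichlet eigenfunctions gives $\lambda_j(H_p)\le Cj^{1/d}$, by Weyl's law in dimension $2d$. Thus $\Lambda_j\le Cj^{1/d}$, whereas $\nu_j\ge cj^{2/d}$ for large $j$. No constant $c''$ satisfies Definition 1.

### D.2 The down Laplacian

If $p>2d/3$, then $w_0\to c_0$ uniformly, by (S2). Suppose first that (S4) holds. For smooth $\varphi$, the argument for (S11) gives $\|\mathsf D\varphi\|_1^2\to c_1\|\mathsf d\varphi\|_{L^2}^2$. The test functions $\Pi\varphi$ then give $\limsup\varepsilon^{-2}\mu_{j,n}\le\frac{c_1}{c_0}\mu_j$.

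Conversely, for every test profile $\ell\le h$, (S3) gives
$$\|\mathsf D\varphi\|_1^2\ge\frac{1-o(1)}2\,\varepsilon^{-d-2}\iint(\mathsf D\varphi)^2\ell_\varepsilon .\tag{S17}$$
Apply Lemma S4 to the first $j$ eigenvectors and their linear combinations. Since $m(\ell)\uparrow2c_1$ as $\ell\uparrow h$, the min–max principle gives the matching lower bound. This completes (a) and (b).

### D.3 Heavier tails

Consider Euclidean triangles whose sides and heights are all comparable to $2^i$. They contribute at least $c\,2^{i(2d+4-3p)}$ to $c_2$ and at least $c\,2^{i(2d+2-3p)}$ to $c_1$. There are three cases.

*Case $\frac23(d+1)<p\le\frac23(d+2)$.* Here (S4) holds and $c_2=\infty$. Suppose $\varepsilon^{-2}\nu_{\beta_1+1,n}$ is bounded along a subsequence. The lower-bound argument in D.1 then produces $\beta_1+1$ orthonormal coclosed forms with $\mathsf d\omega=0$. This contradicts the Hodge theorem.

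*Case $\frac23d<p\le\frac23(d+1)$.* Here $c_0<\infty=c_1$. Lemma S4 and (S17) still hold, since neither uses (S4). If $\varepsilon^{-2}\mu_{2,n}$ were bounded along a subsequence, the first two eigenvectors would converge to orthogonal nonzero constants. This is impossible.

*Case $p\le\frac23d$.* We have $w_1\ge c\,\varepsilon^{3p-2d}$. Put $q=(2d+1)/3$. Then $k_\varepsilon\le C\varepsilon^{p-q}(1+\rho/\varepsilon)^{-q}$, so (S2) gives $w_0\le C\varepsilon^{3p-2d-1}$. Therefore $\|\mathsf D\varphi\|_1^2\ge c\,\varepsilon^{-1}\|\varphi-\bar\varphi\|_0^2$, and $\varepsilon^{-2}\mu_{2,n}\to\infty$.

This proves (c) and completes the proof of Theorem 2. ∎

## E Proof of Theorem 3

Here distances are Euclidean, and sums run over the sample. By Lemma S1, a ball of radius $t\ge\varepsilon/2$ centred on $M$ contains at most $Cnt^d$ sample points. It contains at least $cnt^d$ if also $t\le1$. Monotonicity, $m_2<\infty$ and a dyadic decomposition give
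$$\sum_zk_\varepsilon(y,z)\big(1+|y-z|^2/\varepsilon^2\big)\le Cn\varepsilon^d .\tag{S18}$$

**Test flows.** Fix a small $r_0=r_0(M)\le1/5$. By Assumption 3, there is $r=\varepsilon R\in[r_0\bar\delta/L,\ r_0\bar\delta]$ with $k(R)\le Lk(5R)$.

Let $\varepsilon\le s\le r/10$, and give $M^2$ the maximum metric. The pairs with $2.5r\le|x-y|\le3.5r$ form a set of volume at least $cr^d$. A greedy choice therefore gives at least $c_\star r^ds^{-2d}$ such pairs $q_i$, which together with their mirror images are $4s$-separated. Put
$$g_i=\big(1-\operatorname{dist}(\cdot,q_i)/s\big)_+,\qquad f(x,y)=\sum_it_i\big(g_i(x,y)-g_i(y,x)\big).$$
The flow $f$ is supported on edges with lengths in $[2r,4r]$. Set $Z=k(R)^2\,n\varepsilon^d\,(ns^d)^2\sum t_i^2$.

**Norm.** Let $xy$ be an edge in the support. Every sample point $z\neq y$ within distance $\varepsilon$ of $y$ spans a triangle with $xy$, of weight at least $k(1)k(5R)^2$. Thus $W_1(x,y)\ge ck(R)^2n\varepsilon^d$, and $\|f\|_{W_1}^2\ge cZ$.

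**Up energy.** A triangle containing an edge of the support has a second side of length at least $r$.

First consider triangles whose sides all exceed $s$. Bound $(\mathsf Df)^2$ by three times the sum of $f^2$ over the sides. For an edge $xy$ in the support,
$$W_2(x,y,z)\le k(R)^2\big(k_\varepsilon(x,z)+k_\varepsilon(y,z)\big).$$
By (S18), these triangles contribute at most $CZ\varepsilon^2/s^2$.

In the remaining triangles, some side $yz$ has length at most $s$. Then $f(y,z)=0$ and $W_2\le k(R)^2k_\varepsilon(y,z)$. Moreover, $|\mathsf Df|\le|t_i|\,|y-z|/s$ if $(x,y)$ is within $2s$ of $q_i$ or its mirror image, and $\mathsf Df=0$ otherwise. By (S18), these triangles also contribute at most $CZ\varepsilon^2/s^2$.

**Down energy.** We have $W_0(x)\ge c(n\varepsilon^d)^2$. Also, (S18) gives
$$\sum_{y:\,|x-y|\ge2r}W_1(x,y)\le k(0)\sum_{y:\,|x-y|\ge2r}k_\varepsilon(x,y)\sum_zk_\varepsilon(x,z)\le C(n\varepsilon^d)^2\varepsilon^2/r^2 .$$
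By Cauchy–Schwarz,
$$\langle f,\mathcal L_1^{\rm down}f\rangle_{W_1}=\sum_x\frac{\big(\sum_yW_1(x,y)f(x,y)\big)^2}{W_0(x)}\le C\frac{\varepsilon^2}{r^2}\|f\|_{W_1}^2 .$$

**Conclusion.** The Rayleigh quotient of $\mathcal L_1$ is at most $C\varepsilon^2/s^2$ on a space of dimension at least $c_\star r^ds^{-2d}$. Given $j\ge C\bar\delta^{-d}$, define $s$ by $c_\star r^ds^{-2d}=j$. Then $s\le r/10$.

If $s\ge\varepsilon$, the min–max principle gives
$$\lambda_j(\mathcal L_1)\le C\varepsilon^2/s^2\le C\varepsilon^2j^{1/d}/\bar\delta .$$
If $s<\varepsilon$, the same bound follows from $\lambda_j(\mathcal L_1)\le\max(2a,3b)$. ∎

## F Proof of Proposition 5

Write the angles of the two points as $\vartheta-t$ and $\vartheta+t$, with $\vartheta\in\mathbb R/2\pi\mathbb Z$ and $t\in(0,\pi)$. Then $|x-y|=2\sin t$, and
$$H_p=-\tfrac12\big(\partial_\vartheta^2+\partial_t^2-2p\cot t\,\partial_t\big).$$
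For $K\in\mathbb Z$ and $j\ge0$, Gegenbauer's equation shows that
$$e^{iK\vartheta}\,(\sin t)^{2p+1}\,C_j^{(p+1)}(\cos t)$$
is an eigenfunction, with eigenvalue $\frac12\big(K^2+(j+1)^2\big)+p(j+1)$.

These functions form a complete orthogonal system for the weight $(\sin t)^{-2p}$. They vanish to order $2p+1$ at the boundary, so a cutoff shows that they lie in the Friedrichs domain.

Exchanging the two points sends $(\vartheta,t)$ to $(\vartheta+\pi,\pi-t)$. The antisymmetric eigenfunctions are therefore those with $K+j$ odd. Writing $m+l=K$ and $m-l=j+1$ gives the eigenvalues $m^2+l^2+p(m-l)$ with integers $m>l$. ∎
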